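\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[margin=1in]{geometry}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\Var}{\mathbf{Var}\,}
\newcommand{\Cov}{\mathbf{Cov}\,}
\newcommand{\law}{\stackrel{\mathcal L}{\longrightarrow}}
\DeclareMathOperator{\Del}{Del}
\begin{document}
\title{Distribution-Free Central Limit Theorems for Delaunay Cells and Proximity Catch Digraphs: An $L^2$ Threshold in the Plane and Counterexamples in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests of segregation and association based on the relative density of a proximity catch digraph condition on the Delaunay tessellation of one class. An unconditional theory needs the joint law of the number and sizes of the cells. We study this law when the two classes are independent Poisson processes with intensities $mf$ and $cmf$, where the density $f$ and the ratio $c$ are fixed and $m\to\infty$. In the plane, suppose that $f$ is square integrable with bounded support or, more generally, that $\int f^2(1+|x|)^4\,dx<\infty$. Then the number of triangles, the power sums of their probability contents, and the number of arcs are jointly asymptotically normal, with a covariance that does not depend on $f$. No continuity, lower bound, or regularity of the support is needed. Centering at the permutation mean gives an asymptotically distribution-free test. Both the exponent and the dimension are sharp. The conclusion fails for a planar density with bounded support that lies in $L^p$ for every $p<2$, and it fails for some bounded densities with bounded support in every dimension $d\ge3$.
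\end{abstract}

\section{Introduction}
Random digraphs built from the relative positions of two classes of points have been used both for classification and for testing spatial patterns. Priebe et al.\ \cite{pdm} began this line of work with class cover catch digraphs. Ceyhan, Priebe and Wierman \cite{cpw} triangulated one class $\Y$, placed an $r$-factor proximity catch digraph on the other class $\X$ inside each Delaunay triangle, and used its relative density to test for segregation and association. Related families are treated in \cite{cpm,cey}.

The limit theorems in these articles hold $\Y$ fixed. The mean and variance involve the sums $\sum_j w_j^2$ and $\sum_j w_j^3$ over the relative areas $w_j$ of the triangles. In \cite[Section 5]{cpw} the case of a Poisson pattern $\Y$ is left open, for lack of the joint law of the number and sizes of the triangles. The authors also point out that their uniform null hypothesis is restrictive. Indeed, two species that do not interact will still share a habitat, which may be patchy and is seldom known.

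Central limit theorems for homogeneous Delaunay and Voronoi tessellations were proved by Avram and Bertsimas \cite{ab} and Penrose and Yukich \cite{py}. General theorems for inhomogeneous samples are given in \cite{by,pen,lsy,trinh}. They assume uniform bounds on a radius of stabilization or on the moments of the effect of one point. For Delaunay statistics, such bounds are normally obtained from a density that is bounded above and below on a regular domain. Nearest neighbor graphs and minimal spanning trees have bounded degrees, and for them Henze \cite{henze} and Henze and Penrose \cite{hp} obtained distribution-free two-sample limits without a lower bound on the density. Devroye et al.\ \cite{dglw} and Gibbs and Chen \cite{gc} showed that the content of a single Voronoi cell has a distribution-free limit under an arbitrary density. To our knowledge, the fluctuations of a whole Delaunay tessellation have not been determined in comparable generality. The difficulty is that a single point in a gap of the habitat can change a very large number of cells.

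In this article we consider the densities in $L^p(\R^d)$ with bounded support, for $d\ge2$ and $1\le p\le\infty$, under Poisson sampling with a fixed ratio of intensities. We show that the cell sizes and the number of arcs obey a distribution-free central limit theorem over this class \emph{if and only if $d=2$ and $p\ge2$}. The positive half rests on a uniform integrability theorem for squared Delaunay degrees, and is proved in Section \ref{sec:plane}. Section \ref{sec:test} derives the unconditional limit law of the relative density, together with a test that does not require knowledge of the habitat. Section \ref{sec:sharp} gives the counterexamples. Two longer geometric arguments are placed in the appendices.

\section{Preliminaries}
\subsection{$r$-Factor Proximity Catch Digraphs}
Let $\Y\subset\R^d$ be a finite set in general position. For a $d$-simplex $T$, write $B_T$ for its open circumball. The Delaunay tessellation $\Del(\Y)$ consists of the simplices $T$ with vertices in $\Y$ and $B_T\cap\Y=\emptyset$. We call them cells.

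Let $\beta_0(x),\dots,\beta_d(x)$ be the barycentric coordinates of a point $x$ in its cell. The $i$th \emph{vertex region} is the part of the cell where $\beta_i$ is largest. Fix $r\in[1,\infty]$. The $r$-factor digraph on $\X$ has an arc from a point $x$ of the $i$th vertex region to another point $x'$ of the same cell when
$$1-\beta_i(x')\le r\,\bigl(1-\beta_i(x)\bigr).$$
Since $r\ge1$, \emph{two points in the same vertex region are joined by at least one arc}. Let $A$ be the number of arcs and $n$ the number of points of $\X$ in the cells. The relative density is $\rho=A/(n(n-1))$, with $\rho=0$ if $n<2$. For two independent uniform points in a triangle, the arc probability $\mu(r)$ does not depend on the triangle; it is computed in \cite[Theorems 1 and 2]{cpw}.

\subsection{The Null Hypothesis and Cell Statistics}
Let $F$ be a distribution on $\R^d$ with density $f$, and fix $c>0$. Throughout, $\Y$ and $\X$ are independent Poisson processes with intensity measures $\Lambda=mF$ and $c\Lambda$. Equivalently, the pooled pattern $\Z=\X\cup\Y$ is Poisson, and its points are labeled independently, each joining $\Y$ with probability $1/(1+c)$. When $f$ is uniform on a convex set, the points of $\X$ in the cells satisfy the null hypothesis of \cite{cpw}.

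Let $\G$ be the $\sigma$-field generated by $\Z$ and $|\Y|$. Thus $\E[\,\cdot\mid\G]$ is the average over all permutations of the labels.

A \emph{cell statistic} is a sum
$$H=\sum_{T\in\Del(\Y)}\xi(T),\qquad \xi(T)=\varphi\bigl(\Lambda(T)\bigr)+\psi(T,\X\cap T).$$
Here $\varphi$ is continuous, $\psi$ is measurable and invariant under invertible affine maps, and for some $C$ and $q$,
$$|\varphi(a)|\le C(1+a)^q,\qquad |\psi(T,\X\cap T)|\le C(1+|\X\cap T|)^q.$$
Cell statistics form a vector space. It contains $A$, $n$, the number of cells $J$, and the power sums $G_j=\sum_T\Lambda(T)^j$ for $j=1,2,\dots$.

\subsection{Standard Tools}
The letter $C$ denotes constants that may change from line to line. We use the following results, where $\PP$ is a Poisson process with finite intensity measure $\nu$.
\begin{itemize}
\item[(i)] \emph{Mecke formula} \cite[Chapter 4]{lp}. For $g\ge0$, the expected sum of $g(x_1,\dots,x_j,\PP)$ over $j$-tuples of distinct points of $\PP$ is $\int\E g(x_1,\dots,x_j,\PP\cup\{x_1,\dots,x_j\})\,d\nu^j$.
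\item[(ii)] \emph{Poincar\'e inequality} \cite[Chapter 18]{lp}. If $g(\PP)$ is square integrable, then $\Var g(\PP)\le\int\E\bigl(g(\PP\cup\{x\})-g(\PP)\bigr)^2\,\nu(dx)$.
\item[(iii)] \emph{Valtr's formula} \cite{valtr}. The probability that $j\ge 3$ independent uniform points in a square are in convex position is $\binom{2j-2}{j-1}^2/(j!)^2$, which is at most $16^j/(j!)^2$.
\item[(iv)] \emph{Erd\H{o}s' inequality} \cite{erdos}. Let the $\epsilon_i$ be independent and uniform on $\{0,1\}$, and suppose that at least $j$ of the real numbers $\Delta_i$ satisfy $|\Delta_i|\ge\delta$. Then $P\bigl(|\sum_i\epsilon_i\Delta_i-a|\le t\bigr)\le C(1+t/\delta)/\sqrt j$ for all $a$ and all $t>0$, with $C$ absolute.
\item[(v)] \emph{Miles' moments} \cite{miles}. The Delaunay triangles of a unit-rate planar Poisson process have intensity $2$. The first three moments of the area of the typical triangle are $1/2$, $35/(8\pi^2)$ and $45/(8\pi^2)$.
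\end{itemize}

\section{Asymptotic Normality in the Plane}
\label{sec:plane}
In this section and the next, $d=2$ and
\begin{equation}\label{eq:L2}
\int_{\R^2}f(x)^2(1+|x|)^4\,dx<\infty .
\end{equation}
For a density with bounded support this just says that $f\in L^2$. The condition holds for the uniform distribution on any bounded measurable set of positive area, and for all normal densities.

We begin with the geometric result on which the rest depends. Two points of $\Y$ are neighbors if they lie on the boundary of an open disc that misses $\Y$. Almost surely this defines a planar graph. Write $\deg(y)$ for the degree of $y$ in it.

{\bf Theorem 1:} If $d=2$ and \eqref{eq:L2} holds, then
$$\chi(K):=\sup_{m>0}\ \frac1m\,\E\sum_{y\in\Y}\deg(y)^2\,\I\bigl(\deg(y)\ge K\bigr)\longrightarrow0\qquad\text{as }K\to\infty .$$
In particular, $\E\sum_{y}\deg(y)^2\le Cm$.

See Appendix 1 for the proof.

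It follows that a family of triangles which is negligible in number is also negligible in variance.

{\bf Lemma 1:} Assume $d=2$ and \eqref{eq:L2}, and let $H$ be a cell statistic. For a deterministic measurable family $\T$ of triangles put
$$H^{\T}=\sum_{T\in\Del(\Y)\cap\T}\xi(T),\qquad \eta=\frac1m\,\E|\Del(\Y)\cap\T| .$$
Then for every $K\ge1$, with $C$ independent of $m$, $\T$ and $K$,
$$\E|H^\T|\le Cm\sqrt\eta,\qquad \Var H^\T\le Cm\Bigl(\sqrt\eta+\sqrt{\chi(K)+K\sqrt\eta}\Bigr).$$

{\bf Proof:} We remove polynomial weights by comparison with a sparser sample, in the manner of Clarkson and Shor \cite{cs}. For every $p$, the Mecke formula gives
$$\E\sum_{T\in\Del(\Y)}(1+\Lambda(B_T))^p=\frac16\int(1+\Lambda(B_T))^pe^{-\Lambda(B_T)}\,d\Lambda^3\le\frac{C_p}6\int e^{-\Lambda(B_T)/2}\,d(\Lambda/2)^3 .$$
The right side is $C_p$ times the expected number of triangles at intensity $\Lambda/2$. It is at most $C_pm$, since $J\le2|\Y|$ by Euler's formula. The Cauchy--Schwarz inequality now yields
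\begin{equation}\label{eq:first}
\E\sum_{T\in\Del(\Y)\cap\T}(1+\Lambda(B_T))^p\le C_p'\,m\sqrt\eta .
\end{equation}
Given $\Y$, the $L^2$ norm of $\xi(T)$ is at most $Cw(T)$, where $w(T)=(1+\Lambda(B_T))^q$. This remains true when one point is added to $\X$. The bound on $\E|H^\T|$ follows.

Apply the Poincar\'e inequality to the labeled process. A point added to $\X$ affects one triangle, so these points contribute at most $C\,\E\sum_{T\in\Del(\Y)\cap\T}\Lambda(T)w(T)^2\le Cm\sqrt\eta$.

For $y\in\Y$, let $\mathcal C_y$ and $\mathcal D_y$ be the sets of triangles created and destroyed when $y$ is inserted into $\Y\setminus\{y\}$. The triangles in $\mathcal C_y$ have $y$ as a vertex. If $T\in\mathcal D_y$, then shrinking $B_T$ toward a vertex of $T$ shows that this vertex is a neighbor of $y$. Hence each of the two sets has at most $2\deg(y)$ elements. Call $(y,T,T')$ a \emph{triple} if $T,T'$ both lie in $\mathcal C_y$ or both lie in $\mathcal D_y$. By the Mecke formula, points added to $\Y$ contribute at most
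\begin{equation}\label{eq:triples}
C\,\E\sum_{\text{triples}}w(T)\,w(T')\,\I(T,T'\in\T).
\end{equation}

A triple involves at most seven points, and the only condition on the other points of $\Y$ is that they avoid $B_T\cup B_{T'}$. Since $w(T)^2w(T')^2\le Ce^{\Lambda(B_T\cup B_{T'})/2}$, the comparison used above bounds $\E\sum_{\text{triples}} w(T)^2w(T')^2$ by a constant times the expected number of triples at intensity $\Lambda/2$. By Theorem 1 this is at most $Cm$.

On the other hand, splitting according to whether $\deg(y)\ge K$, the expected number of triples with $T,T'\in\T$ is at most
$$8m\chi(K)+2K\,\E\sum_{y\in\Y}\bigl(|\mathcal C_y\cap\T|+|\mathcal D_y\cap\T|\bigr)=8m\chi(K)+2K\,\E\sum_{T\in\Del(\Y)\cap\T}\bigl(3+\Lambda(B_T)\bigr).$$
Use \eqref{eq:first} for the last sum, and apply the Cauchy--Schwarz inequality to \eqref{eq:triples}. $\blacksquare$

{\bf Theorem 2:} Assume $d=2$ and \eqref{eq:L2}. For every cell statistic $H$ there are constants $\mu_H$ and $\sigma_H^2\ge0$, depending on $\varphi$, $\psi$ and $c$ but not on $f$, such that as $m\to\infty$,
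$$\frac{\E H}m\to\mu_H,\qquad\frac{\Var H}m\to\sigma_H^2,\qquad\frac{H-\E H}{\sqrt m}\law\N(0,\sigma_H^2).$$
Any finitely many cell statistics are jointly asymptotically normal, with a covariance matrix that does not depend on $f$.

{\bf Proof:} The last assertion follows from the others by the Cram\'er--Wold device. For use in Section \ref{sec:test}, we prove the three limits for any fixed combination
$$W=\alpha_1H+\alpha_2\,\E[H\mid\Z]+\alpha_3L,\qquad L=|\X|-c|\Y| .$$
We approximate $W$ by a sum over independent blocks, as in \cite{trinh}.

\emph{Blocks.} Fix $s>1$ and tile the plane by squares of area $s/m$. Let $\bar f$ be the function that equals the average of $f$ on each square. Then $\delta_m:=\|f-\bar f\|_1^{1/2}\to0$. Call a square $Q$ \emph{good} if
$$\sqrt s\le\Lambda(Q)\le s^2\qquad\text{and}\qquad m\int_Q|f-\bar f|\le\delta_m .$$
There are at most $m$ good squares. The first condition says that $s^{-1/2}\le\bar f\le s$ on $Q$, and at most $m\delta_m$ squares violate the second. Therefore
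\begin{equation}\label{eq:good}
\liminf_{m\to\infty}\frac1m\sum_{Q\text{ good}}\Lambda(Q)\ge\int f\,\I(s^{-1/2}<f<s),
\end{equation}
and the right side tends to $1$ as $s\to\infty$.

Let $H_Q$ be the sum of $\xi(T)$ over the Delaunay triangles with $B_T\subset Q$. Define $W_Q$ like $W$, from $H_Q$ and the points in $Q$. The $W_Q$ are independent. On good squares they are bounded by a fixed polynomial in $|\Z\cap Q|$, so for fixed $s$ each of their moments is uniformly bounded.

Consider also a square on which $\Lambda$ is uniform with total mass $a$. Let $e(a)$ and $v(a)$ be the mean and variance of $W_Q$ in that case, and let $u(a)$ be the expected number of triangles counted. By invariance these depend only on $a$. By Miles' result, $u(a)/a\to2$ as $a\to\infty$.

The labeled points in a good square can be coupled to agree with the uniform model for $a=\Lambda(Q)$, outside an event of probability at most $(1+c)\delta_m$. The two measures of a triangle in $Q$ differ by at most $\delta_m$, and $\varphi$ is uniformly continuous on $[0,s^2]$. Hence, uniformly over good squares,
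\begin{equation}\label{eq:block}
\E W_Q=e(\Lambda(Q))+o(1),\qquad\Var W_Q=v(\Lambda(Q))+o(1),
\end{equation}
and the expected number of triangles counted is $u(\Lambda(Q))+o(1)$.

\emph{The remainder.} Write $\varepsilon(s)$ for quantities that tend to $0$ as $s\to\infty$. Let $\T$ consist of the triangles whose circumdisc lies in no good square. We have $\E J\le2m$. By \eqref{eq:good}, for large $m$ the good squares already account for at least $(2-\varepsilon(s))m$ triangles in expectation. Thus $\limsup_m\eta\le\varepsilon(s)$ in Lemma 1.

Conditional expectation does not increase variance. The part of $L$ outside the good squares has mean zero, and its variance is controlled by \eqref{eq:good}. So Lemma 1 and Theorem 1 show that $W^s=\sum_{Q\text{ good}}W_Q$ satisfies
\begin{equation}\label{eq:rem}
\limsup_{m\to\infty}\frac{|\E(W-W^s)|}m\le\varepsilon(s),\qquad
\limsup_{m\to\infty}\sqrt{\frac{\Var(W-W^s)}m}\le\varepsilon(s).
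\end{equation}

\emph{The limit.} First take $f$ uniform on the unit square. Then $\E W^s/m\to e(s)/s$ and $\Var W^s/m\to v(s)/s$. By \eqref{eq:rem},
$$\Bigl|\sqrt{v(s)/s}-\sqrt{v(s')/s'}\Bigr|\le\varepsilon(s)+\varepsilon(s'),$$
and likewise for $e(s)/s$. So $e(s)/s$ and $v(s)/s$ have finite limits $\mu_W$ and $\sigma_W^2$.

Now let $f$ be general. Good squares have $\Lambda(Q)\ge\sqrt s$. By \eqref{eq:good} and \eqref{eq:block}, $\E W^s/m$ and $\Var W^s/m$ are therefore within $\varepsilon(s)$ of $\mu_W$ and $\sigma_W^2$ for large $m$. Since $W^s$ is a sum of at most $m$ independent variables with bounded third moments, the characteristic function of $(W^s-\E W^s)/\sqrt m$ at $t$ is $\exp\bigl(-t^2\,\Var W^s/(2m)\bigr)+o(1)$. Let $m\to\infty$ and then $s\to\infty$, using \eqref{eq:rem}. $\blacksquare$

\section{The Unconditional Law and the Test}
\label{sec:test}
The centering $\E H$ in Theorem 2 still depends on $f$. It can be replaced by the permutation mean, which for the number of arcs is computed from the data alone.

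{\bf Theorem 3:} Assume $d=2$ and \eqref{eq:L2}. For every cell statistic $H$,
$$\frac{H-\E[H\mid\G]}{\sqrt m}\law\N(0,\tau_H^2),$$
where $\tau_H^2$ does not depend on $f$. For $H=A$ and every $r\in[1,\infty]$, the constant $\tau^2(r,c):=\tau_A^2$ is positive and continuous in $c$.

{\bf Proof:} Put $H^\circ=H-\E[H\mid\Z]$ and $\gamma=\lim\Cov(H,L)/\Var L$. The limit exists and is free of $f$ by the proof of Theorem 2, since $\Var L=c(1+c)m$. By the same proof, $(H^\circ-\gamma L)/\sqrt m$ has a centered normal limit free of $f$. As $H-\E[H\mid\G]=H^\circ-\E[H^\circ\mid\G]$, it suffices to show that
\begin{equation}\label{eq:perm}
\E[H^\circ\mid\G]=\frac{\Cov(H,L)}{\Var L}\,L+o_P(\sqrt m).
\end{equation}
The left side and the first term on the right are orthogonal projections of $H-\E H$. So by \eqref{eq:rem} we may replace $H$ by $\sum_{Q\text{ good}}H_Q$ with $s$ fixed.

Condition on $\Z$, and put $N=|\Z|$ and $N_Q=|\Z\cap Q|$. For $U\subset\Z$ let $\zeta_U$ be the product of the standardized labels of the points of $U$. These products form an orthonormal basis. In the expansion $H^\circ=\sum_Uh_U\zeta_U$, only nonempty sets $U$ lying in a single good square occur.

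Averaging over permutations replaces $\zeta_U$ by the average of all $\zeta_{U'}$ with $|U'|=|U|$. So the part of $\E[H^\circ\mid\G]$ of degree $j$ has squared norm
$$\binom Nj^{-1}\Bigl(\sum_{|U|=j}h_U\Bigr)^2\le\binom Nj^{-1}\sum_{Q\text{ good}}\binom{N_Q}j\cdot\sum_{|U|=j}h_U^2 .$$
The factor before the dot is the probability that a random $j$-subset of $\Z$ lies in one good square. For $j\ge2$ it is at most $\max_{Q\text{ good}}N_Q/N=o_P(1)$. Since $\sum_Uh_U^2=\Var(H\mid\Z)=O_P(m)$, the degrees $j\ge2$ together contribute $o_P(\sqrt m)$.

The part of degree one is $L\,\Cov(H,L\mid\Z)/(cN)$. Here $\Cov(H,L\mid\Z)$ is a sum of at most $m$ independent terms with bounded variances. Its mean is $\Cov(H,L)$, because $\E[L\mid\Z]=0$. Also $cN/\Var L\to1$ in probability. This proves \eqref{eq:perm}.

For the last assertion take $H=A$ and $f$ uniform on the unit square. The bounds $\varepsilon(s)$ are uniform for $c$ in compact subsets of $(0,\infty)$, and $v(s)$ is continuous in $c$ for fixed $s$. Hence the limiting covariances, and with them $\tau^2(r,c)$, are continuous in $c$.

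To prove positivity, divide the unit square into $\lfloor\sqrt m\rfloor^2$ equal squares. Consider the following configuration in one of them, rescaled to $[0,1]^2$. It consists of a $\frac1{100}$-dense set of points of $\Y$, two points $x,x'$ near $(0.4,0.5)$, and a point $y$ near $(0.6,0.5)$. We require that $x'\in\X$ and that exactly one of $x,y$ is in $\X$. We also require that $x$ and $x'$ lie in the same vertex region when $y\in\Y$. Such configurations occur independently in different squares, each with probability bounded away from zero.

Exchanging the labels of $x$ and $y$ changes only triangles of circumradius below $\frac1{50}$ near these points. The two points of $\X$ in the square are joined by an arc when they are $x,x'$, and lie in different triangles when they are $y,x'$. Condition on everything except these exchanges. The resulting $\sigma$-field contains $\G$, and the exchanges are independent fair coins whose effects on $A$ add. Erd\H{o}s' inequality gives $P(|A-\E[A\mid\G]|\le t\sqrt m)\le Ct+o(1)$ for every $t>0$. Hence $\tau^2(r,c)>0$. $\blacksquare$

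Let $w_j=F(T_j)/\sum_iF(T_i)$ be the relative sizes of the Delaunay triangles $T_1,\dots,T_J$. For $f$ uniform on a convex set, these are the relative areas of \cite{cpw}.

{\bf Corollary 1:} Assume $d=2$ and \eqref{eq:L2}, and let $r\in[1,\infty]$. Then, in probability,
$$V_m:=\Bigl(\frac Jm,\ m\sum_jw_j^2,\ m^2\sum_jw_j^3,\ m\rho\Bigr)\longrightarrow\Bigl(2,\ \frac{35}{4\pi^2},\ \frac{45}{4\pi^2},\ \frac{35\,\mu(r)}{4\pi^2}\Bigr).$$
There are constant vectors $a_m(f)$ such that $\sqrt m\,(V_m-a_m(f))$ has a centered normal limit depending only on $r$ and $c$. Moreover,
$$R:=\frac{A-\E[A\mid\G]}{\tau\bigl(r,|\X|/|\Y|\bigr)\sqrt{|\Y|}}\law\N(0,1).$$

{\bf Proof:} The constant $\mu_H$ is the limit of $e(a)/a$, which refers to a homogeneous process. Miles' moments give the values $2$, $1$, $35/(4\pi^2)$, $45/(4\pi^2)$ and $c$ for $J$, $G_1$, $G_2$, $G_3$ and $n$. In the homogeneous case a triangle $T$ carries $c^2\Lambda(T)^2\mu(r)$ arcs on average, so $\mu_A=35c^2\mu(r)/(4\pi^2)$. Since $\sum_jw_j^i=G_i/G_1^i$, the claims about $V_m$ follow from Theorem 2 and the delta method. The claim about $R$ follows from Theorem 3 and Slutsky's theorem. $\blacksquare$

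Following \cite{cpw}, one rejects for large $R$ against segregation and for small $R$ against association. With standard normal critical values, each test has the nominal asymptotic level for every density satisfying \eqref{eq:L2}.

\section{Sharpness of the Exponent and the Dimension}
\label{sec:sharp}
We now show that neither hypothesis can be relaxed, whether the centering is a constant, the permutation mean, or any other function of the pooled pattern and the class sizes.

{\bf Theorem 4:} Fix $d\ge2$, $c>0$ and $r\in[1,\infty]$. Let $H$ be $A$, or $G_2$, or, if $d\ge3$, the number of cells $J$. In each case below there are a density $f$ with bounded support and a sequence $m_i\to\infty$ such that the stated conclusion holds at $m=m_i$ for all $\G$-measurable centerings $h_i$.
\begin{itemize}
\item[(i)] For $d=2$, we have $f\in L^p$ for every $1\le p<2$, and $|H-h_i|/\sqrt{m_i}\to\infty$ in probability.
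\item[(ii)] For $d=3$ and any $\varepsilon>0$ given in advance, $f$ is bounded and $\limsup_iP\bigl(|H-h_i|\le\sqrt{m_i}/\varepsilon\bigr)\le\varepsilon$.
\item[(iii)] For $d\ge4$, $f$ is bounded and $|H-h_i|/m_i^{\alpha}\to\infty$ in probability for every $\alpha<(d-1)/(d+1)$.
\end{itemize}

Thus in every dimension $d\ge3$, a two-sided test that compares $|H-h_i|/\sqrt{m_i}$ with a fixed critical value has rejection probability arbitrarily close to one, along a subsequence, under some bounded null density.

The building block is a thin spherical shell with two points, called \emph{hubs}, inside it. For small $b>0$ put
$$S=\{x:1-b^2\le|x|\le1\},\qquad k=b^{1-d}.$$
Fix a unit vector $e$. Let $O_0$ and $O_1$ be the closed balls of volume $b^{d+1}$ centered at $e/4$ and at $0$, and let the hub $P_i$ be uniform in $O_i$. Given an intensity function $\lambda$ on $S$, let $\Y'$ and $\X'$ be Poisson processes with intensities $\lambda$ and $c\lambda$. These four objects are independent. Let $H(P_i)$ be the statistic computed from $\X'$ and $\Y'\cup\{P_i\}$, with $\int_T\lambda$ in place of $\Lambda(T)$, and put $\Delta=H(P_1)-H(P_0)$.

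{\bf Lemma 2:} Let $H$ be as in Theorem 4. There are $\kappa>0$ and $M\ge1$ with the following property. For every small $b$ there is an intensity $\lambda\le Mb^{-(d+1)}$ on $S$ under which, with probability at least $\kappa$, all of the following hold:
\begin{itemize}
\item[(a)] $|\Delta|\ge\kappa k$;
\item[(b)] $|\X'\cap T|+\int_T\lambda\le k^{3/4}$ for every cell $T$ of $\Del(\Y'\cup\{P_i\})$, $i=0,1$;
\item[(c)] every open ball of radius $1/2$ centered on the unit sphere meets $\Y'$.
\end{itemize}

See Appendix 2 for the proof.

{\bf Proof of Theorem 4:} A \emph{module} is the intensity of Lemma 2 together with intensity $b^{-(d+1)}$ on $O_0\cup O_1$. It is carried by a compact set of volume $O(b^2)$. Because this volume is small, the same cube can be filled with modules infinitely often.

\emph{Construction.} Suppose that the stages before $i$ are carried by a compact subset of $[0,1]^d$ of volume at most $1/2$. Choose a grid on $[0,1]^d$ of mesh $4\ell_i\le1/i$, so fine that at least a quarter of its cubes miss this set. Their number $n_i$ is at least $(4\ell_i)^{-d}/4$. At the center of each such cube place a module with parameter $b_i$, shrunk by the factor $\ell_i$ with its mass preserved. Put
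$$m_i=\frac{\ell_i^{-d}\,b_i^{-(d+1)}}{a_i},\qquad a_i=\begin{cases}i/b_i&\text{for }d=2,\\ a&\text{for }d=3,\\ 1&\text{for }d\ge4,\end{cases}$$
where $a$ is a large constant. Let $f_i$ be the total intensity of these modules divided by $m_i$. Then $f_i\le Ma_i$, and $f_i$ is carried by a compact set of volume at most $Cb_i^2$.

Choose $b_i\le\ell_i^{\,i}$ so small that this volume is at most $2^{-i-1}$, that $m_i\ge m_{i-1}+1$, and that $\int f_i\le2^{-i}/m_{i-1}$, where $m_0=1$. Let $f$ be $\sum_if_i$ plus the constant on a separate unit cube that makes the total mass one. The stages have disjoint supports, so $f$ is bounded for $d\ge3$. For $d=2$ and $1\le p<2$ we have $\sum_i\int f_i^p\le C\sum_ii^pb_i^{2-p}<\infty$.

\emph{Exchanging the hubs.} Take $m=m_i$ and put $k_i=b_i^{1-d}$. The later stages have total $\Lambda$-mass at most $2^{-i}$. With probability tending to one they contain no points, and we work on this event.

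Call a module of stage $i$ \emph{live} if each of $O_0,O_1$ contains exactly one point, these two points have opposite labels, and (a)--(c) hold. This does not depend on which hub belongs to $\Y$. Modules are live independently, with probability bounded below. So with probability tending to one, at least $\kappa'n_i$ modules are live, for a constant $\kappa'>0$.

Consider a live module, in its original scale. Suppose that a closed ball with center $z$ contains a hub and a point of norm at least $2$. Let $\theta=z/|z|$, or any unit vector if $z=0$. The ball meets the spheres of radii $1/2$ and $2$ about the origin, so it contains $\theta/2$ and $2\theta$. Its center is on the line through these points, so it contains the ball of radius $1/2$ about $\theta$. By (c) it is not a Delaunay circumball.

Hence every cell affected by exchanging the labels of the two hubs has its circumball inside $\{|x|<2\}$, where all points belong to the module. The change in $H$ therefore depends only on the points of this module, and the changes from different modules add.

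This change differs from $\pm\Delta$ only through the hub that belongs to $\X$, when $H=A$, or through additional $\Lambda$-mass at most $3$, when $H=G_2$. By (b) the discrepancy is $O(k_i^{3/4})$. So for large $i$ each exchange changes $H$ by at least $\kappa k_i/2$ in absolute value.

Condition on everything except which hub belongs to $\Y$ in each live module. This determines $h_i$, and the remaining choices are independent fair coins. Erd\H{o}s' inequality gives, uniformly in $t$,
$$P\bigl(|H-h_i|\le t\bigr)\le\frac{C(1+t/k_i)}{\sqrt{n_i}}+o(1),\qquad\text{while}\qquad\frac{k_i^2\,n_i}{m_i}\ge4^{-d-1}a_i\,b_i^{3-d}.$$
Here $n_i\to\infty$, and $C$ does not depend on $a$. The quantity $a_ib_i^{3-d}$ equals $i$ for $d=2$ and equals $a$ for $d=3$. This proves (i), and also (ii) on taking $a$ large. For $d\ge4$, the condition $b_i\le\ell_i^{\,i}$ gives $k_i=m_i^{(d-1)/(d+1)-o(1)}$. Taking $t=k_i$ proves (iii). $\blacksquare$

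\section{Discussion and Conclusions}
In the plane, and under \eqref{eq:L2}, Corollary 1 supplies the asymptotic joint law that was missing in \cite{cpw}. It also replaces uniformity by an unknown common density. Random relabeling gives an exact Monte Carlo test in any dimension. What our theorems settle is when the limit law, and hence one table of critical values, is the same for all habitats.

The role of the dimension can be read from one exponent. A shell of bounded intensity enclosing volume $V$ can give an interior point about $V^{(d-1)/(d+1)}$ neighbors. The square of this number is of smaller order than $V$ in the plane, of the same order for $d=3$, and of larger order for $d\ge4$. This effect is absent for the bounded-degree graphs of \cite{henze,hp}. It is also invisible in the law of a single cell studied in \cite{dglw,gc}, since the shells carry a vanishing fraction of the sample.

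Theorem 4 does not conflict with the conditional results of \cite{cpw}, in which $\Y$ is fixed. Nor does it conflict with stabilization theorems for regular densities: our counterexamples have gaps at infinitely many scales, and the failure is shown along a subsequence.

Our results are asymptotic, and they concern Poisson samples with a fixed ratio $c$ under the null hypothesis. We have no closed form for $\tau^2(r,c)$, although by Theorem 3 it can be simulated on a square. We do not know whether, for $d=3$, each fixed bounded density with bounded support gives fluctuations of order $\sqrt m$.

\section*{Appendix 1: Proof of Theorem 1}
\subsection*{Exposed Points}
Let $\PP$ be a planar Poisson process with integrable intensity function $\lambda$. Call $y\in\PP$ \emph{$\ell$-exposed} if it lies on the boundary of an open disc of radius $\ell$ that misses $\PP$. It is then exposed for every smaller radius. For a square $Q$ of side $\ell$, let $N(Q,t)$ be the number of $\ell$-exposed points $y\in Q$ with $\lambda(y)\le t$.

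{\bf Lemma 3:} There is an absolute constant $C$ such that, whenever $t\ell^2\ge1$,
$$N(Q,t)\le C(t\ell^2)^{1/3}+Z(Q,t),\qquad\text{where }Z(Q,t)\ge0\text{ and }\|Z(Q,t)\|_4\le\frac C{t\ell^2}.$$

{\bf Proof:} By scaling we may take $\ell=1$. We use Brown's inversion \cite{brown}. Choose a bounded number of points $z$ so that every point within distance $1$ of $Q$ is within $1/2$ of one of them. Assign each counted point $y$ to a point $z$ within $1/2$ of the center of its empty disc. Then $z$ lies in that disc, and $1/2\le|y-z|\le3/2$.

The inversion $x\mapsto(x-z)/|x-z|^2$ maps the complement of the disc into a closed disc with the image of $y$ on its boundary. Thus the images of the points assigned to $z$ are in convex position.

The points of $\PP$ with $\lambda\le t$ in the annulus $1/2\le|x-z|\le3/2$ map to a Poisson process in $[-2,2]^2$ of intensity at most $(3/2)^4t\le6t$. Enlarge it to a homogeneous process of intensity $6t$. By Valtr's formula, the probability that it has $j$ points in convex position is at most
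$$\frac{(96t)^j}{j!}\cdot\frac{16^j}{(j!)^2}\le\Bigl(\frac{Ct}{j^3}\Bigr)^j .$$
This is at most $2^{-j}$ once $j$ exceeds a constant multiple of $t^{1/3}$. Summing over the points $z$ gives the lemma. $\blacksquare$

\subsection*{Reduction to the Unit Disc}
Fix three disjoint closed unit discs. Each edge of the Delaunay graph has both ends outside at least one of them. So $\deg(y)$ is at most the sum of the degrees of $y$ in three induced subgraphs, and it suffices to treat the subgraph on the points outside one disc.

Invert about the center of this disc. The points become a Poisson process $\PP$ in the unit disc, with intensity $mg$ and $\int g\le1$. Inversion about $z$ has Jacobian $|x-z|^{-4}$, so \eqref{eq:L2} gives $g\in L^2$. An empty disc becomes an empty disc, half-plane, or exterior of a disc. In each case the image graph is a planar graph on $\PP$ with the following property:
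\begin{equation}\label{eq:exposed}
\text{both ends of an edge of length at least $2\ell$ are $\ell$-exposed.}
\end{equation}
For such a graph we show that, for every $\delta\in(0,1]$ and every power of two $K$ exceeding an absolute constant,
\begin{equation}\label{eq:deg}
\E\sum_{x\in\PP}\deg(x)^2\,\I(\deg(x)\ge K)\le Cm\Bigl(K^{-2}+\frac1\delta\int g^2\,\I(g>\delta K)+\delta\Bigr),
\end{equation}
with $C$ absolute. Letting $K\to\infty$ and then $\delta\to0$ proves Theorem 1.

\subsection*{Counting the Vertices of Large Degree}
Below, $k$ ranges over $K,2K,4K,\dots$, and $\ell$ over the integer powers of two. Let $\mathcal Q_\ell$ be the dyadic squares of side $\ell$. Put $\theta=\delta m$. For a given $k$, call $y$ \emph{light} if $mg(y)\le\theta k$, and \emph{heavy} otherwise. Let $\ell_k$ be the power of two with
$$\varepsilon k/2<\ell_k\sqrt\theta\le\varepsilon k,$$
where $\varepsilon$ is a small absolute constant chosen next. We take $K\ge20$ so large that $\theta k\ell_k^2\ge1$.

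Call $x\in\PP$ \emph{crowded} if it has at least $k/4$ light neighbors at distance less than $2\ell_k$. Let $\ell_*$ be the least power of two with $\theta k\ell_*^2\ge1$. By \eqref{eq:exposed}, the number of these neighbors is at most the number of other light points within $2\ell_*$ of $x$, plus
$$\sum_{\ell_*\le\ell<\ell_k}\ \sum_{Q\in\mathcal Q_\ell:\ \operatorname{dist}(x,Q)\le4\ell}N(Q,\theta k),$$
with $N$ computed for $\PP\setminus\{x\}$. In the Mecke formula the first count is Poisson with mean at most $16\pi$. Each inner sum has at most $100$ terms. By Lemma 3 and summation of geometric series, the total is at most
$$C(\theta k\ell_k^2)^{1/3}+Z\le C\varepsilon^{2/3}k+Z,\qquad\|Z\|_4\le C .$$
Fix $\varepsilon$ so that $C\varepsilon^{2/3}\le1/8$. By Markov's inequality, the number $W_k$ of crowded points satisfies $\E W_k\le Cmk^{-4}$.

Every planar graph has a vertex of degree at most five. Removing such vertices one at a time, we can orient the edges so that all out-degrees are at most five. A vertex of degree at least $k$ has at least $3k/4$ incoming edges. If it is not crowded, then at least $k/2$ of these start at a heavy point, or start at a light point and have length at least $2\ell_k$. No edge is longer than $2$. So if $V_k$ counts the vertices of degree at least $k$, and $U_k$ the heavy points, then
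$$\frac k2\,(V_k-W_k)\le5\,U_k+5\sum_{\ell_k\le\ell\le1}\ \sum_{Q\in\mathcal Q_\ell}N(Q,\theta k).$$
The sum in \eqref{eq:deg} is at most $4\sum_kk^2V_k$, and hence at most
\begin{equation}\label{eq:three}
4\sum_kk^2W_k+40\sum_kk\,U_k+40\sum_kk\sum_{\ell_k\le\ell\le1}\ \sum_{Q\in\mathcal Q_\ell}N(Q,\theta k).
\end{equation}
The first sum has mean at most $CmK^{-2}$. The second has mean
$$m\int g\sum_kk\,\I(\delta k<g)\le\frac{2m}\delta\int g^2\,\I(g>\delta K).$$

For the third sum we charge squares to empty discs; Erickson \cite{erickson} uses a similar charge to count edges. Call $Q\in\mathcal Q_\ell$, $\ell\le1$, \emph{active} if it contains an $\ell$-exposed point. Attach to it the disc of radius $\ell/4$ concentric with a corresponding empty disc. On the attached disc, the distance to $\PP$ lies between $3\ell/4$ and $5\ell/4$. So discs belonging to different values of $\ell$ are disjoint. Those belonging to one value have bounded overlap, and all lie in a disc of radius $3$. Thus the active squares of all sizes have total area at most $C$.

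Only active squares contribute to the third sum, and we apply Lemma 3 to each of them. The condition $\ell\ge\ell_k$ implies $k<2\ell\sqrt\theta/\varepsilon$. So the main terms for one active square add up to at most
$$C\sum_{k<2\ell\sqrt\theta/\varepsilon}k\,(\theta k\ell^2)^{1/3}\le C\theta\ell^2 .$$
Their total is therefore at most $C\theta$. At most $C\ell^{-2}$ squares of $\mathcal Q_\ell$ meet the unit disc, so the terms $Z(Q,\theta k)$ have total mean at most
$$C\sum_kk\sum_{\ell\ge\ell_k}\frac{\ell^{-2}}{\theta k\ell^2}\le C\theta\sum_kk^{-4}\le C\theta .$$
Since $\theta=\delta m$, these bounds for \eqref{eq:three} give \eqref{eq:deg}. $\blacksquare$

\section*{Appendix 2: Proof of Lemma 2}
We find an intensity with $|\E\Delta|\ge\kappa_1k$ and $\E\Delta^2\le Ck^2$. For $r=\infty$, the conditional mean of the number of arcs given $\Y'$ and the hubs is $c^2G_2$. So both bounds for $G_2$ follow from those for $A$, and until the last paragraph we take $H=A$ or $H=J$.

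\subsection*{Localization}
For a unit vector $u$, let the \emph{sector} $S(u,t)$ be the set of points of $S$ at angle at most $tb$ from $u$. We only use intensities that equal $b^{-(d+1)}$ outside some \emph{boxes} $S(u,2)$. The centers $u$ of the boxes are at mutual angles at least $10b$, and each box has mass at most a constant depending on $d$. Points outside the boxes are \emph{background} points. The constants in this subsection are uniform over such intensities and over small $b$.

The rings $S(u,4)\setminus S(u,2)$ around the boxes are disjoint and meet no box. Hence a sector of radius $t\in[10,\pi/b]$ has background mass at least $t^{d-1}/C$. Its total mass is at most $Ct^{d-1}$.

For any unit vector $u$, let $R_u$ be the least integer $t\ge100$ such that either $tb\ge\pi$, or every sector of radius $t/5$ inside $S(u,t)$ contains a background point of $\Y'$. If $R_u>t$, then one of a bounded number of fixed sectors of radius $t/10$ has no such point. Therefore
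\begin{equation}\label{eq:tail}
P(R_u>t)\le Ce^{-t/C}.
\end{equation}

Let $B$ be the closed circumball of a cell of $\Del(\Y'\cup\{P_i\})$, with center $z$. Its interior misses $P_i$, so its radius is at most $|z|+1/2$. It also contains a point of norm at least $3/4$. Hence $|z|\ge1/8$.

Let $x,x'\in S$ make angles $\alpha$ and $\alpha'\le\alpha-8b$ with $z$. Then $\cos\alpha'-\cos\alpha\ge1-\cos8b>12b^2$, and so
$$|x'-z|^2-|x-z|^2\le2b^2+2|z|b^2-\tfrac32|z|(\cos\alpha'-\cos\alpha)<0 .$$
Thus if $x\in B$, then $x'$ is interior to $B$.

Suppose that $B$ contains a point of $S(u,2)$ and a point of $S\setminus S(u,t)$, where $t\ge100$. Let $\alpha$ be the larger of their angles with $z$, so that $\alpha\ge(t-2)b/2$. The interior of $B$ contains the sector of angle $\alpha-8b$ about $z$, and this sector comes within angle $10b$ of $u$. So it contains a sector of radius $t/5$ inside $S(u,t)$. For $t=R_u$ this is impossible.

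Let $H_u(P_i)$ be the part of $H(P_i)$ coming from cells whose closed circumball meets $S(u,2)$. We have shown that these circumballs meet $S$ only inside $S(u,R_u)$. The same argument applies after any points outside $S(u,R_u)$ are deleted. Hence \emph{$H_u(P_i)$ is determined by $P_i$ and the points in $S(u,R_u)$}, and it is bounded by a polynomial in their number. If $S(u,2)$ is a box, then $R_u$ and $H(P_i)-H_u(P_i)$ do not depend on its contents.

By \eqref{eq:tail}, each moment of $H_u(P_i)$ is bounded. Covering $S$ by $O(k)$ sectors of radius $2$, and treating the second sum below in the same way, we obtain
\begin{equation}\label{eq:mom}
\E\Delta^2\le Ck^2,\qquad\E\sum_{T\in\Del(\Y'\cup\{P_i\})}\Bigl(|\X'\cap T|+\int_T\lambda\Bigr)^2\le Ck .
\end{equation}

\subsection*{A Flip That Changes the Mean}
Suppose there is a single box $S(u,2)$. For a finite set $\omega$ in the box, let $\Psi(\omega)$ be the mean of $\Delta$ when the box contains $\omega$, with independent random labels, minus the mean of $\Delta$ when the box is empty. By localization,
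\begin{equation}\label{eq:poly}
|\Psi(\omega)|\le C(1+|\omega|)^{C}.
\end{equation}
We show that $\Psi$ has a jump whose size stays away from zero as $b\to0$ and $u\to e$.

We use the parabolic scaling familiar from random polytopes \cite{csy}. Write $x=(1-b^2h)u+bv$ with $v\in u^\perp\cong\R^{d-1}$. In the coordinates $(v,h)$ the background of $\Y'$ has unit intensity. As $b\to0$, the shell converges locally to $\{|v|^2/2\le h\le|v|^2/2+1\}$, and the box to the part with $|v|\le2$.

Represent $x$ by the vector
$$\bigl(1,v,h,|x-u|^2/b^2\bigr)=\bigl(1,v,h,|v|^2+b^2h^2\bigr),$$
which tends to $(1,v,h,|v|^2)$. Divide the vector of each hub by its positive entry $h$. As $b\to0$ and $u\to e$, the results tend to $(0,0,1,3/4)$ for $P_0$ and to $(0,0,1,1)$ for $P_1$, uniformly over $O_0$ and $O_1$. In the limit, a hub is the point at infinity in the direction of increasing $h$, and a cell having it as a vertex is a vertical prism.

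For finitely many labeled points and one hub, $H$ is determined by three kinds of signs:
\begin{itemize}
\item orientation determinants of $d+1$ vectors, with the last entry omitted;
\item in-sphere determinants of $d+2$ vectors;
\item the comparisons of barycentric coordinates that define vertex regions and arcs.
\end{itemize}
Barycentric coordinates are unchanged by the scaling, which is affine. In a limiting prism the hub has coordinate $0$, so its coordinate is never the largest. The other coordinates are those of the $v$-projections.

Let $\Pi=\{h\ge|v|^2+1/2\}$. It meets the limiting shell only where $|v|\le1$, so only inside the box. Choose $y_0,\dots,y_d$ on $\partial\Pi$ with $|v|<1/2$, so that the projection of $y_0$ is interior to the simplex spanned by the other projections. Their limiting vectors and that of $P_1$ lie in one hyperplane, and $\Pi$ is the limit of the corresponding circumballs. The vertical ray from $y_0$ crosses the face $[y_1,\dots,y_d]$. So the $d+2$ points have the two triangulations
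$$\mathcal A=\bigl\{[y_0,\dots,y_d],\ [y_1,\dots,y_d,P_1]\bigr\},\qquad
\mathcal B=\bigl\{\text{the $d$ simplices with the edge }[y_0,P_1]\bigr\}.$$
The sign of their in-sphere determinant $D$ decides which of the two is Delaunay. Moving $y_0$ slightly up or down gives the limiting value of $D$ either sign.

For $H=J$ put $\omega^*=\{y_0,\dots,y_d\}$. For $H=A$ add two points $x,x'$, interior to the vertex region of $y_0$ in $[y_0,\dots,y_d]$ but lying in different prisms of $\mathcal B$.

We choose $\omega^*$ so that, for almost every position of further points and for all labelings, $D$ is the only listed quantity that vanishes in the limit. This is possible because none of the others vanishes identically under the constraint $y_i\in\partial\Pi$. Indeed, the vanishing of an orientation or of a barycentric comparison is preserved by the maps $(v,h)\mapsto(v,a+a'\cdot v+a''h)$ with $a''\ne0$, and such a map moves $d+1$ generic points onto $\partial\Pi$. In an in-sphere determinant involving an unconstrained point, the coefficient of $|v|^2$ for that point is, up to sign, an orientation determinant. Finally, the determinant of $y_0,\dots,y_d,P_0$ is nonzero because $3/4\ne1$.

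Now let $b\to0$, $u\to e$ and $\omega^\pm\to\omega^*$ along any sequence such that $D$ selects $\mathcal A$ for $\omega^+$ and $\mathcal B$ for $\omega^-$, for all $P_1\in O_1$. We claim that
\begin{equation}\label{eq:jump}
\Psi(\omega^+)-\Psi(\omega^-)\longrightarrow\gamma\ne0,
\end{equation}
where $\gamma$ does not depend on the sequence.

Use the same labels for $\omega^+$ and $\omega^-$, and realize all the rescaled backgrounds as restrictions of one labeled Poisson process. On $\{R_u\le t\}$, the difference between the two values of $\Delta$ can be computed from the points in $S(u,t)$. In the scaled coordinates these lie in a fixed bounded set. Almost surely, all their signs other than that of $D$ eventually agree for $\omega^+$ and $\omega^-$.

The sign of $D$ matters exactly when all the $y_i$ belong to $\Y'$ and no other point of $\Y'$ lies in $\Pi$. The limiting background misses $\Pi$. So this occurs for exactly one labeling of $\omega^*$, and that labeling has positive probability. Passing from $\mathcal B$ to $\mathcal A$ then changes $J$ by $2-d$, which is nonzero for $d\ge3$. It changes $A$ by the number of arcs between $x$ and $x'$ in $[y_0,\dots,y_d]$, which is $1$ or $2$. By \eqref{eq:tail} and the moment bounds, the contribution of $\{R_u>t\}$ is uniformly small for large $t$. This proves \eqref{eq:jump}.

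\subsection*{From Configurations to Intensities}
Let $N=|\omega^*|\le d+3$. Near $\omega^*$, choose two products $U_1^\pm\times\dots\times U_N^\pm$, each of $N$ disjoint closed balls in the scaled coordinates, on which the limit of $D$ has opposite strict signs. By \eqref{eq:jump}, if they are close enough to $\omega^*$, there is $\varepsilon_0>0$ with the following property. For $b<\varepsilon_0$ and $|u-e|<\varepsilon_0$, the averages of $\Psi$ over the two products differ by at least $|\gamma|/2$. So for one of the products, say $U_1\times\dots\times U_N$, the average has absolute value at least $|\gamma|/4$.

Fill the box with a pooled Poisson process that has mass $t_j\in[0,1]$ spread uniformly over $U_j$. The mean of $\Psi$ is then
$$\Phi(t)=e^{-t_1-\dots-t_N}\sum_{\nu\in\{0,1,\dots\}^N}\frac{t^\nu}{\nu!}\,\Psi_\nu,$$
where $\Psi_\nu$ is the mean of $\Psi$ with $\nu_j$ uniform points in $U_j$. The coefficients obey the bound \eqref{eq:poly}, and $|\Psi_{(1,\dots,1)}|\ge|\gamma|/4$.

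The arrays with these two properties form a compact set under coordinatewise convergence. On this set $\sup_{[0,1]^N}|\Phi|$ is continuous and never zero. Hence $\sup|\Phi|\ge4\kappa_0$, with $\kappa_0>0$ independent of $b$ and $u$.

Since $\Phi(0)=0$, there are two intensities on the box whose values of $\E\Delta$ differ by at least $4\kappa_0$. Substituting one of them for the constant intensity $b^{-(d+1)}$ therefore changes $\E\Delta$ by at least $2\kappa_0$ in absolute value. The balls $U_j^\pm$ are fixed, so the new intensity is at most $Mb^{-(d+1)}$ for a constant $M\ge1$.

\subsection*{Adding the Local Changes}
Let $\Gamma\ge200$ be a large constant. Choose a maximal set of unit vectors within $\varepsilon_0$ of $e$ at mutual angles at least $\Gamma b$. Their number is at least a constant multiple of $k$. Keep at least half of them so that the changes just found all have the same sign. Starting from the constant intensity on $S$, make these substitutions one at a time.

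At the step for $u$, the earlier substitutions lie outside $S(u,\Gamma/2)$. Couple the process to the one with a single box, so that they agree on this sector. The variables $H_u(P_i)$ then agree on $\{R_u\le\Gamma/2\}$. So the change in $\E\Delta$ at this step differs from its value for a single box by at most $C\,P(R_u>\Gamma/2)^{1/2}$. By \eqref{eq:tail} this is at most $\kappa_0$ when $\Gamma$ is large.

Each step thus moves $\E\Delta$ by at least $\kappa_0$, always in the same direction. Hence either the initial or the final intensity satisfies $|\E\Delta|\ge\kappa_1k$, with $\kappa_1>0$ independent of $b$.

For this intensity and each of the statistics in Theorem 4, the first bound in \eqref{eq:mom} and the Paley--Zygmund inequality bound $P(|\Delta|\ge\kappa_1k/2)$ away from zero. The second bound in \eqref{eq:mom} shows that (b) fails with probability $O(k^{-1/2})$. If (c) fails, then one of a bounded number of fixed sectors of radius $1/(10b)$ has no background point of $\Y'$, and this has probability tending to zero. The lemma follows with $\kappa$ small enough. $\blacksquare$

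\end{document}
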